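# Near-Optimal Combinatorial Diffusion Auctions for Large Networks of I.I.D. Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

In a diffusion auction, a buyer can keep competitors out by not inviting them. The highest benchmark for the seller is OPT(n), the optimal dominant-strategy revenue when all n buyers in the network can be reached directly. Huang, Hao, Fan, Guo and Li obtain a 1 − 1/ρ fraction of it for one item and uniform values, where ρ is the number of the seller's neighbours. We show that this benchmark can be approached in combinatorial auctions. For every number m of items and every ε > 0 there is a number ν(m, ε) with the following property. For any i.i.d. prior over valuations with finite optimal revenue, a single diffusion auction, dominant-strategy truthful in expectation, earns (1 − ε)OPT(n) on every network with n ≥ ν buyers. It needs neither the size nor the shape of the network, and ρ may be 1. The proof transfers to networks any anonymous truthful auction that depends only on a bounded, consistently chosen shortlist of buyers. For fixed m and exchangeable valuations, this also gives a prior-free, deficit-free diffusion auction that reproduces the VCG outcome with probability 1 − ε on all sufficiently large networks. Finally, no truthful, individually rational mechanism extends the ratio 1 − 1/ρ to all regular distributions. The results concern incentives, and we make no claim of computational efficiency.

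## 1 Introduction

More bidders can be worth more to a seller than a better auction [3]. Diffusion auctions recruit them through a social network: each participant reports a valuation and chooses which neighbours to invite. Since invitees are competitors, the mechanism must leave every buyer at least as well off as she would be after hiding some of them.

How much revenue does this requirement cost? Huang et al. [1] measure it against the optimal auction over all buyers in the network. They give a guarantee for one item with uniform values, and leave revenue optimization in multi-unit and combinatorial settings open. We show that, for any fixed set of items and i.i.d. buyers, the cost can be made arbitrarily small in large markets, uniformly over networks and priors.

### 1.1 Optimal Auctions for Several Items

For one item and i.i.d. regular values, a second-price auction with a reserve is optimal [2]. For several items no comparable description is known. Optimal auctions may need lotteries, and revenue may fall when values rise [11]. Cai and Huang [12] obtain near-optimal auctions for additive bidders under a monotone hazard rate (MHR) assumption. We allow complements, correlation between one buyer's values for different bundles, and heavy tails.

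### 1.2 Diffusion Auctions

Li et al. [4] introduced the model and the information diffusion mechanism (IDM). No diffusion auction is at once truthful, individually rational, efficient and free of deficit [5]. Truthful mechanisms are known for identical units [7] and for heterogeneous items [8, 9]. The meta-mechanisms of Fang et al. [8] convert classical auctions into diffusion auctions, with a welfare guarantee relative to the seller's direct neighbours. Zhang et al. [10] obtain welfare guarantees with an additive error for bounded values.

### 1.3 Revenue Maximization in Diffusion Auctions

Besides [1], the closest work is by Zhang, Zheng and Zhao [6]. Their k-PWM mechanism earns Myerson's revenue when the network has exactly k buyers, and may earn nothing otherwise. They prove that no mechanism is exactly optimal on all networks. Their CWM mechanism has a ratio that depends on the prior. We borrow from k-PWM the idea of granting a buyer whatever she could have won by inviting fewer neighbours.

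### 1.4 Our Method

Our main result, Theorem 4, has two steps.

1. **Transfer (Theorem 2).** Suppose an anonymous truthful auction depends only on a shortlist of at most κ buyers (Definition 1). Given a lower bound ν on the market size, we build a truthful diffusion auction, `APX-S`. For exchangeable valuations and any network with at least ν buyers, it reproduces the original auction with probability 1 − O(κ³ν^(−1/11)). The seller may always take ν = ρ.
2. **Shortlists suffice (Theorem 3).** For every i.i.d. prior with finite optimal revenue, one shortlist auction is nearly optimal for all large n at once. Its size depends only on m and the accuracy.

| Mechanism | Items | Valuations | Guaranteed fraction of OPT(n) |
|---|---|---|---|
| IDM [4] | one | any | 0 on a path |
| k-PWM [6] | one | independent, MHR | 1, provided n = k |
| CWM [6] | one | i.i.d., MHR, bounded | prior-dependent; 1/2 for uniform |
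| `APX-R` [1] | one | i.i.d. uniform | 1 − 1/ρ |
| `APX-S` | m, heterogeneous | i.i.d., finite revenue | 1 − ε, provided n ≥ ν(m, ε) |

With one item, the buyers who could win by hiding competitors lie on a single chain [6]. With several items, buyers in unrelated parts of the network can each acquire a claim to the same item. Section 4 shows how to prevent such conflicts.

## 2 Problem Formulation

A *network* $G$ is a finite directed graph on a seller $s$ and a set $V(G)$ of buyers, all reachable from $s$. An undirected link is a pair of opposite edges. The seller has $\rho$ out-neighbours and $m$ indivisible items, one copy of each.

A valuation $v$ gives each bundle $S$ a value $v(S)\ge0$, with $v(\emptyset)=0$. Valuations lie in an arbitrary fixed Borel set. Buyers are risk neutral and have quasi-linear utilities. We write $X-i$ for $X\setminus\{i\}$.

### 2.1 Seller's Problem

Each buyer reports a valuation and a subset of her out-edges. A *diffusion auction* sees the buyers who remain reachable, together with their reports. It assigns them disjoint bundles and payments, possibly at random.

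The auction is *dominant-strategy incentive compatible* (DSIC) if reporting the true valuation and all out-edges maximizes a buyer's utility, whatever the others report. It is *individually rational* (IR) if reporting the true valuation always gives nonnegative utility. Utilities are expectations over the mechanism's own randomness. Our mechanisms never pay a buyer, so they never run a deficit.

## 3 Theoretical Benchmark

### 3.1 Theoretical Upper Bound

Let valuations be i.i.d. from a prior $F$. Let $\mathrm{OPT}(n)$ be the supremum of expected revenue over all randomized DSIC and IR auctions for $n$ directly reachable buyers. Payments of either sign are allowed. We assume $\mathrm{OPT}(1)<\infty$. Then $\mathrm{OPT}(n)$ is nondecreasing and at most $n\,\mathrm{OPT}(1)$.

With the network fixed, a DSIC and IR diffusion auction is an ordinary DSIC and IR auction. Its revenue is therefore at most $\mathrm{OPT}(n)$. For one item, this is the benchmark of [1].

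### 3.2 An Unavoidable Loss

**Theorem 1.** For every $\rho\ge2$ there is a regular single-item prior for which no DSIC and IR diffusion auction guarantees more than a $1-2^{-15}\rho^{-1/2}$ fraction of $\mathrm{OPT}(n)$ on all trees in which the seller has $\rho$ neighbours.

*Proof.* Let $\bar v=4\sqrt\rho$ and $1-F(x)=(x^{-2}-\bar v^{-2})/(1-\bar v^{-2})$ on $[1,\bar v]$. The virtual value $\phi(x)=x/2+x^3/(2\bar v^2)$ is positive and increasing. By [2], revenue is at most the expected virtual value of the winner, and $\mathrm{OPT}(n)=\mathbb E\max_i\phi(v_i)\le\bar v$. Suppose a mechanism guarantees $1-\beta$, and let $b=\lfloor\sqrt\rho\rfloor$.

Consider a tree with at most $2\rho$ buyers. Let $E_i$ be the event that $v_i\in[\bar v/2,3\bar v/4]$ and all other values are at most $\bar v/4$. These two conditions have probabilities at least $1/(8\rho)$ and $(1-1/\rho)^{2\rho}\ge1/16$. The events $E_i$ are disjoint, and failing to serve $i$ on $E_i$ loses virtual value at least $\bar v/8$.

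Call $i$ *good* if she wins with probability at least $1/2$ given $E_i$. If $b$ buyers are not good, then $\beta\ge b/(2^{11}\rho)$ and we are done. So assume that, in every such tree, any $b$ buyers include a good one.

A buyer has value at least $7\bar v/8$ with probability at least $1/(64\rho)$. She can then imitate a random value from $[\bar v/2,3\bar v/4]$, drawn according to $F$. By DSIC and IR, a good buyer's expected utility is at least
$$\frac1{64\rho}\cdot\frac1{16}\cdot\frac12\cdot\frac{\bar v}8=\frac{\bar v}{2^{14}\rho}.$$

Start from the star with $\rho$ leaves and pick a good leaf $z_1$. Attach $b$ leaves to $z_1$ and pick a good one, $z_2$, among them. Continue up to $z_b$. All these trees have at most $2\rho$ buyers. Finally attach arbitrarily many leaves to $z_b$.

By inviting nobody, each $z_u$ can recreate the tree in which she was good. So revenue on the final tree is at most $\bar v\,(1-b/(2^{14}\rho))$, while $\mathrm{OPT}(n)\to\bar v$. Hence $\beta\ge b/(2^{14}\rho)\ge2^{-15}\rho^{-1/2}$. ∎

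Thus the ratio $1-1/\rho$ does not extend to all regular priors. The theorem also shows that a $1-\varepsilon$ guarantee needs a lower bound on the market size.

## 4 Approximation Mechanism

### 4.1 Shortlist Auctions

The seller gives each buyer an i.i.d. random *tag* from an atomless distribution. We ignore the null event of ties between tags. An *entry* is a valuation together with a tag. We identify a set of buyers with its set of entries.

**Definition 1.** Let $A$ map each finite set $X$ of entries to a lottery over allocations and nonnegative payments. Suppose $A$ is DSIC and IR for every choice of tags. It is a *shortlist auction of size $\kappa$* if there are subsets $K(X)\subseteq X$ with $|K(X)|\le\kappa$ such that:

- **(K1)** If $Y\subseteq X$, then $K(X)\cap Y\subseteq K(Y)$.
- **(K2)** If $K(X)\subseteq Y\subseteq X$, then $K(Y)=K(X)$.
- **(K3)** $A(X)=A(K(X))$. In particular, buyers outside $K(X)$ get and pay nothing.

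Conditions (K1) and (K2) amount to Plott's path independence [14]. They hold whenever $K(X)$ is a union of sets of the form "the first $k$ entries of $X$ in a fixed order".

### 4.2 Data Structure

As in [1], $j$ is a *diffusion critical node* (DCN) of $i$ if every path from $s$ to $i$ contains $j$. This includes $j=i$. The buyers that are DCNs of $i$ form her *diffusion critical sequence* (DCS) $z_1,\dots,z_\ell=i$. Let $d_j(G)$ be the set of buyers that have $j$ as a DCN. These sets are nested or disjoint. They are the subtrees of the dominator tree, called the partial ordering tree in [1].

A *$j$-cut* of $G$ is obtained by deleting some out-edges of $j$, possibly none, and discarding unreachable buyers. Deleting all of them gives $G_{-j}$, whose buyer set is
$$o_j(G)=\big(V(G)\setminus d_j(G)\big)\cup\{j\}.$$
If $j\notin V(G)$, put $G_{-j}=G$.

**Lemma 1.** Let $j\in V(G)$ and let $H$ be a $j$-cut of $G$.

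(a) The DCS of $j$ is the same in $H$ and $G$. For each $z$ in it, $V(H)\setminus d_z(H)=V(G)\setminus d_z(G)$. In particular, $o_j(H)=o_j(G)\subseteq V(H)$.

(b) Let $z\in d_j(G)-j$ belong to $V(H)$. For every simple path in $G$ from $s$ to a buyer of $d_z(G)$, the part from $z$ onward lies in $H$. In particular, $d_z(G)\subseteq V(H)$.

*Proof.* Every path of $H$ is a path of $G$. A simple path to $j$ uses no out-edge of $j$, and a path from $s$ that avoids $z$ also avoids $j$. Both kinds survive the cut, which proves (a). In (b), the path visits $j$ before $z$, so its remainder avoids $j$. ∎

**Definition 2.** Let $z_1,\dots,z_\ell$ be the DCS of $i$ in $G$. Put $n_0=|V(G)|$, $n_u=|d_{z_u}(G)|$ and $n_{\ell+1}=1$. The *weight* of $i$ is
$$W_G(i)=\prod_{u=0}^{\ell}\left(1+\Big(\frac{n_u-n_{u+1}}{n_{u+1}}\Big)^2\right).$$
Buyer $i$ is *eligible in $G$* if $i\in V(G)$ and $W_G(i)\ge\sqrt{|V(G)|}$.

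In a star everyone is eligible. On a long path only the last $\Theta(n^{1/4})$ buyers are ineligible. A buyer far along the path who stops the diffusion becomes the last buyer, and so loses her eligibility.

### 4.3 Mechanism `APX-S`

Fix a shortlist auction $A$ and a number $\nu\ge1$, and put $\theta=\nu^{10/11}$. Call $j\in V(H)$ a *gatekeeper* of $H$ if $|o_j(H)|<\theta$.

**Definition 3.** Buyer $i$ is *admitted in $H$* if both of the following hold.

- **(A1)** She is eligible in $H$, and $i\notin o_j(H)$ for every gatekeeper $j$. In particular, she is not a gatekeeper.
- **(A2)** For every non-gatekeeper $j\in V(H)-i$ and every $j$-cut $H'$ of $H$ with $j\in K(V(H')-i)$:
  - **(a)** if $i\in V(H')$, then $i$ is eligible in $H'$ or in $H'_{-j}$;
  - **(b)** if $j$ is eligible in $H'$ or in $H'_{-i}$, then $\{i\}\cup K(V(H)-i)\subseteq V(H')$.

Condition (b) makes $i$ yield when another buyer could claim a different outcome. Condition (a) ensures that other buyers can detect $i$'s claim when they apply (b). Neither condition involves $i$'s own valuation.

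> **Mechanism `APX-S`.** The input is the reported network $G$ and the entries.
>
> 1. For each buyer $i$, list the $i$-cuts of $G$ in which she is admitted.
> 2. If the list is nonempty, choose the cut $H_i$ on it that maximizes her reported utility in $A(V(H_i))$. Break ties by a fixed rule that prefers $G$.
> 3. Call $i$ *active* if $H_i$ exists and $i\in K(V(H_i))$.
> 4. If some buyer is active, run $A$ once on her shortlist $K(V(H_i))$. Active buyers receive their bundles and make their payments. All others get and pay nothing.

### 4.4 Basic Properties

Step 4 is well defined because all active buyers have the same shortlist.

**Lemma 2.** If $i$ and $j$ are active, then $K(V(H_i))=K(V(H_j))$.

*Proof.* Let $i\ne j$, and let $H$ be the network obtained by making both cuts.

First, if $j\in V(H_i)$, then $j$ is not a gatekeeper of $H_i$. When $i\in o_j(H_i)$, this follows from (A1) for $i$. Otherwise $j$ is in the DCS of $i$. Lemma 1(a) then gives $o_j(H_i)=o_j(G)=o_j(H_j)$, and (A1) for $j$ applies. The same holds with $i$ and $j$ exchanged.

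Suppose $j\notin V(H_i)$. Then $i$ is a DCN of $j$ in $G$, so $i\in V(H_j)$, and $H=H_i$ is an $i$-cut of $H_j$. Buyer $i$ is eligible in $H$ and lies in $K(V(H))=K(V(H)-j)$. Condition (A2b) for $j$ in $H_j$ gives $j\in V(H)$, a contradiction.

So $j\in V(H_i)$, and likewise $i\in V(H_j)$. Thus $H$ is both a $j$-cut of $H_i$ and an $i$-cut of $H_j$, and it contains both buyers. By (K1),
$$i\in K(V(H)-j),\qquad j\in K(V(H)-i).$$
Condition (A2a) for $j$ in $H_j$ says that $j$ is eligible in $H$ or in $H_{-i}$. Now (K1) and condition (A2b) for $i$ in $H_i$ give
$$K(V(H_i))\subseteq\{i\}\cup K(V(H_i)-i)\subseteq V(H)\subseteq V(H_i).$$
By (K2), $K(V(H_i))=K(V(H))$. By symmetry, $K(V(H_j))=K(V(H))$. ∎

**Proposition 1.** For every choice of tags, `APX-S` is feasible, DSIC and IR, and its payments are nonnegative.

*Proof.* All bundles and payments come from one run of $A$. By Lemma 2 and (K3), a buyer with a nonempty list receives exactly her part of $A(V(H_i))$. This gives feasibility, IR and nonnegative payments.

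Fix the other buyers' reports. Buyer $i$'s list does not depend on her valuation. Withholding invitations can only shorten the list, since an $i$-cut of an $i$-cut is an $i$-cut. Any deviation therefore gives her either nothing, or the result of some report to $A$ on $V(H)$ for some $H$ on her full list. As $A$ is DSIC and IR, this is no better than her best truthful outcome over the full list. Truthful reporting gives her that outcome. ∎

## 5 Approximation Guarantees

### 5.1 Properties of the Weights

We first show that few buyers have small weight.

**Lemma 3.** In any network, at most $x$ buyers have weight below $x$.

*Proof.* Walk down the dominator tree from $s$. The options at a node are its children $z$, each of size $|d_z|$. At a buyer there is also the option of stopping, of size 1. Choose an option with probability proportional to the square of its size.

If the sizes sum to $y$, an option of size $a$ has probability at least $a^2/(a^2+(y-a)^2)$. So the walk stops at $i$ with probability at least $1/W_G(i)$. Hence $\sum_i1/W_G(i)\le1$. ∎

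Call $j$ a *blocker* of $a\in V(G)$ if $j$ is eligible in some $j$-cut of $G$ that does not contain $a$. A buyer may have $n-1$ other DCNs, but she has few blockers. The proof adapts the exponential estimate for Marcinkiewicz integrals, in the manner of Khas'minskii's lemma [15, 16].

**Lemma 4.** For every network $G$, buyer $a\in V(G)$ and $\theta\ge1$,
$$\sum_{j\text{ blocker of }a}\frac1{\max\{\theta,|o_j(G)|\}}=O(\theta^{-1/10}),$$
with an absolute implied constant.

*Proof.* For numbers $0=y_0\le y_1<\dots<y_\ell$, define
$$\Phi(y)=\prod_{u\ge1:\ y_u<y}\left(1+\Big(\frac{y_u-y_{u-1}}{y-y_u}\Big)^2\right).$$
We claim that
$$\int_0^X\Phi(y)^{1/5}\,dy\le18X\qquad\text{for all }X\ge0.\tag{1}$$

Let $\psi(x)=(1+x^{-2})^{1/5}-1$. This function is positive and decreasing, and
$$\int_0^\infty\psi\le\int_0^1\Big(x^{-2/5}\big(1+\tfrac{x^2}5\big)-1\Big)dx+\int_1^\infty\frac{dx}{5x^2}=\frac23+\frac1{13}+\frac15<\frac{17}{18}.$$

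Use induction on $\ell$, the case $\ell=0$ being trivial. Let $\tilde\Phi$ be the function for the shorter sequence $0,\ y_2-y_1,\dots,y_\ell-y_1$. If $y_1=0$, then $\Phi=\tilde\Phi$. Otherwise $\Phi=1$ on $[0,y_1]$, and for $x>0$,
$$\Phi(y_1+x)^{1/5}=\big(1+\psi(x/y_1)\big)\,\tilde\Phi(x)^{1/5}.$$
The superlevel sets of $\psi$ are intervals starting at 0. Applying the induction hypothesis to each of them gives
$$\int_0^\infty\psi(x/y_1)\,\tilde\Phi(x)^{1/5}dx\le18y_1\int_0^\infty\psi\le17y_1.$$
For $X>y_1$, the integral in (1) is therefore at most $y_1+18(X-y_1)+17y_1=18X$. This proves (1).

Now let $z_1,\dots,z_\ell$ be the DCS of $a$, and put $y_u=|V(G)|-|d_{z_u}(G)|$, so that $|o_{z_u}(G)|=y_u+1$. Every blocker is some $z_u$ with $u<\ell$. Let $H$ be a cut witnessing this, and let $y=|V(H)|$.

Since $a\notin V(H)$, Lemma 1(b) shows that $z_{u+1}\notin V(H)$. So all of $d_{z_{u+1}}(G)$ is absent, and $y_u+1\le y\le y_{u+1}$. By Lemma 1(a), $|d_{z_k}(H)|=y-y_k$ for $k\le u$. Consequently
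$$\sqrt y\le W_H(z_u)=\Phi(y)\big(1+(y-y_u-1)^2\big)\le\Phi(y)(y-y_u)^2.$$
Since $\Phi$ is nonincreasing on $(y_u,y_{u+1}]$ and $y-y_u\ge1$,
$$\int_{y_u}^{y_{u+1}}\Phi^{1/5}\ge(y-y_u)\,\Phi(y)^{1/5}\ge y^{1/10}\ge|o_{z_u}(G)|^{1/10}.$$

Consider the blockers with $X/2<|o_{z_u}(G)|\le X$. Their intervals $(y_u,y_{u+1}]$ are disjoint, and all but possibly the last lie in $[0,X]$. By (1), there are $O(X^{9/10})$ of them. Summing $O(X^{9/10})/\max\{\theta,X/2\}$ over $X=1,2,4,\dots$ proves the lemma. ∎

The last property limits how far a DCN can reduce the weight of a buyer whom she keeps in the network.

**Lemma 5.** Let $j$ and $z$ be consecutive in the DCS of $i$ in $G$, and put $g=|d_j(G)|-|d_z(G)|$. If $H$ is a $j$-cut containing $i$, then $W_G(i)\le(1+g)^3\,W_H(i)$.

*Proof.* Use the notation of Definition 2, with $j=z_k$ and $z=z_{k+1}$. By Lemma 1(a), for $u<k$ the cut preserves $n_u-n_{u+1}$ and does not increase $n_{u+1}$. These factors of the weight do not decrease. Factor $k$ is replaced by one or more factors, each at least 1.

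Note that $z\in V(H)$. Let $a\in d_z(G)$, and let $y$ be a buyer that is not a DCN of $z$ in $H$. Then $y$ is a DCN of $a$ in $H$ if and only if it is one in $G$. Indeed, suppose a simple path to $a$ in $G$ avoids $y$. Its part from $z$ survives by Lemma 1(b), and can be appended to a path to $z$ in $H$ that avoids $y$. The other direction is immediate.

It follows that the DCS of $i$ is unchanged from $z$ onward. For $k<u\le\ell$ we also have
$$d_{z_u}(H)\cap d_z(G)=d_{z_u}(G),\qquad d_{z_u}(H)\subseteq d_j(G).$$
So these sizes $n_u$ grow by at most $g$, and the differences $n_u-n_{u+1}$ do not shrink.

Write $f(x)=1+(x-1)^2$. For $u>k$, the factor $f(n_u/n_{u+1})$ is replaced by at least $f\big((n_u+g)/(n_{u+1}+g)\big)$. The function $f(x)/x^3$ is nonincreasing on $[1,\infty)$, because $xf'(x)\le3f(x)$. Using $n_k=n_{k+1}+g$ and $n_{\ell+1}=1$, we obtain
$$\frac{W_G(i)}{W_H(i)}\le\left(\frac{n_k}{n_{k+1}}\prod_{u=k+1}^{\ell}\frac{n_u\,(n_{u+1}+g)}{n_{u+1}\,(n_u+g)}\right)^3=(1+g)^3.\qquad∎$$

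### 5.2 Comparison with the Classical Auction

**Theorem 2 (Transfer).** There is an absolute constant $C$ with the following property. Let $A$ be a shortlist auction of size $\kappa\ge1$, and let $G$ be any network whose buyer set $N$ has size $n\ge\nu$. Place any $n$ entries on the buyers in uniformly random order. Then `APX-S` implements the lottery $A(N)$, including its payments, with probability at least
$$1-C\kappa^3\nu^{-1/11}.$$
For exchangeable valuations, it therefore obtains at least this fraction of both the expected revenue and the expected welfare of $A$.

*Proof.* We may assume $\nu\ge2^{11}$, so that $2\le\theta\le n/2$. Write $o_j=o_j(G)$ and $x_j=|o_j|$.

*It suffices that every member of $K(N)$ is admitted in $G$.* Assume this, and suppose $j$ is admitted in a $j$-cut $H$ with $j\in K(V(H))$. Then $j$ is not a gatekeeper of $G$. If some $i\in K(N)$ were absent from $H$, condition (A2b) for $i$ in $G$ would fail. So $K(V(H))=K(N)$ by (K2).

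Thus every listed cut gives its buyer either her part of $A(N)$ or nothing. By IR and the tie rule, each member of $K(N)$ chooses $G$ and is active. The mechanism implements $A(N)$.

*Probability estimates.* Each buyer lies in $K(N)$ with probability at most $\kappa/n$. Let $i,j,a$ be distinct, with $x_j\ge2$ and $a\notin o_j$. Then
$$\Pr[i\in K(N),\ j\in K(o_j-i)]\le\frac{2\kappa^2}{n\,x_j},\tag{2}$$
$$\Pr[i\in K(N),\ a\in K(N-i),\ j\in K(o_j-i)]\le\frac{2\kappa^3}{n(n-1)\,x_j}.\tag{3}$$
To see this, reveal the entry of $i$, then (for (3)) the entry of $a$, and then the unordered set of entries on $o_j-i$. The entry of $j$ is uniform in this last set, which has at least $x_j/2$ members. Estimate (2) does not need $a$.

If (A2) fails for $i$ through $j$ and $H'$, then $x_j\ge\theta$, and $j\in K(o_j-i)$ by (K1). We now bound each way in which some $i\in K(N)$ can fail to be admitted in $G$.

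**Case 1: (A1) fails.** Buyers with $x_j\le n/2$ have $|d_j|>n/2$, so they lie on one chain of the dominator tree. Their sets $o_j$ are strictly nested. The sets $o_j$ of gatekeepers therefore cover fewer than $\theta$ buyers. By Lemma 3, at most $\sqrt n$ buyers are ineligible. This case has probability at most $\kappa(\theta+\sqrt n)/n$.

**Case 2: (A2a) fails with $i\in o_j$.** Then $i$ is ineligible in $H'_{-j}=G_{-j}$. For each $j$ there are at most $\sqrt{x_j}$ such buyers $i$. The values $x_j\le n/2$ are distinct, so $\sum_jx_j^{-1/2}\le4\sqrt n$. By (2), this case has probability at most $8\kappa^2n^{-1/2}$.

**Case 3: (A2a) fails with $i\notin o_j$.** By Lemma 3, the probability that $K(N)$ contains a buyer of weight below $8n^{7/8}$ is at most $8\kappa n^{-1/8}$. Fix any buyer $i$ of weight at least $8n^{7/8}$.

Here $j$ is a DCN of $i$ and $W_{H'}(i)<\sqrt n$. Lemma 5 gives $x_z-x_j=g>n^{1/8}$, where $z$ follows $j$ in the DCS of $i$. So the values $x_j$ of the buyers $j$ that can cause this failure lie in $[\theta,n]$ and are more than $n^{1/8}$ apart. Their reciprocals sum to at most $1/\theta+n^{-1/8}(1+\ln n)$. By (2), this case has probability $O\big(\kappa^2(1/\theta+n^{-1/8}\ln n)\big)$.

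**Case 4: (A2b) fails with $i\notin V(H')$.** Then $H'_{-i}=H'$, so $j$ is a blocker of $i$ in $G$. By (2) and Lemma 4, this case has probability $O(\kappa^2\theta^{-1/10})$.

**Case 5: (A2b) fails with $i\in V(H')$.** Some $a\in K(N-i)$ is absent from $H'$, so $a\notin o_j$. If $j$ is eligible in $H'$, she is a blocker of $a$ in $G$.

Otherwise she is eligible in $H'_{-i}$, so $i$ is not a DCN of $j$ in $G$. Nor is $i$ a DCN of $a$. If it were, $j$ would precede $i$ in the DCS of $a$, and Lemma 1(b) would put $a$ in $H'$. Hence $a\in V(G_{-i})$. Since $H'_{-i}$ is a $j$-cut of $G_{-i}$, buyer $j$ is a blocker of $a$ in $G_{-i}$. Moreover $x_j\ge\max\{\theta,|o_j(G_{-i})|\}$.

For each pair $(i,a)$, apply Lemma 4 to $G$ and to $G_{-i}$. By (3), this case has probability $O(\kappa^3\theta^{-1/10})$.

Since $\theta=\nu^{10/11}$ and $n\ge\nu$, the five bounds sum to $O(\kappa^3\nu^{-1/11})$.

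For exchangeable valuations, condition on the unordered set of entries. The placement is then uniform, and the expected revenue and welfare of $A(N)$ do not depend on it. Revenue and welfare are nonnegative when the transfer fails. The last assertion follows. ∎

### 5.3 Comparison with VCG and Myerson's Auction

In the next two corollaries, randomness is used only to break ties. Truthfulness holds for every realization of it.

**Corollary 1.** For $m$ items and every $\nu$, there is a prior-free DSIC and IR diffusion auction with nonnegative payments that has the following guarantee. For exchangeable valuations and any network with $n\ge\nu$ buyers, it outputs an efficient allocation among all $n$ buyers, with the classical VCG payments, with probability at least $1-C(m+1)^38^m\nu^{-1/11}$.

*Proof.* Let $K(X)$ consist of the $m+1$ highest bidders for each nonempty bundle. Let $A(X)$ be VCG on $K(X)$, with all ties broken by tags.

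Consider an allocation among $X$, or among $X-i$. Suppose a buyer outside $K(X)$ holds a nonempty bundle $S$. At most $m-1$ other buyers hold anything. So one of the top $m+1$ bidders for $S$ holds nothing and differs from $i$. Giving $S$ to her does not reduce welfare.

Hence $K(X)$ and $K(X)-i$ attain the optimal welfare of $X$ and $X-i$ respectively. So $A(X)$ is a VCG outcome for $X$, and $A$ is a shortlist auction of size $(m+1)2^m$. Apply Proposition 1 and Theorem 2. ∎

**Corollary 2.** Consider $k$ identical units and unit-demand buyers with i.i.d. regular values. For every $\nu$, a DSIC and IR diffusion auction earns at least $\big(1-C(k+1)^3\nu^{-1/11}\big)\mathrm{OPT}(n)$ on every network with $n\ge\nu$ buyers.

*Proof.* The $(k+1)$-st price auction with the monopoly reserve is optimal [2, 17]. Its shortlist is the top $k+1$ bidders. ∎

## 6 Approximate Revenue Maximization for Arbitrary Priors

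An optimal multi-item auction may depend on every bid, and may change completely with $n$. We remove these two obstacles in turn.

Fix $F$ and $\varepsilon\in(0,1/10)$. A tag now has five independent parts:

- two uniform numbers $\xi,\zeta\in[0,1]$;
- a label, which is *spare* with probability $\varepsilon$ and *main* otherwise;
- a uniformly random nonempty bundle $T$;
- a *dummy* valuation drawn from $F$.

A *random entry* has a valuation drawn from $F$ and an independent tag.

### 6.1 A Known Number of Buyers

The construction below simulates buyers with common valuations instead of consulting them. An entry fee, a device also used by Yao [13], makes those buyers content to stay out. Bundles won by simulated buyers are sold at posted prices.

**Lemma 6.** There is $Q=Q(m,\varepsilon)\ge1$ such that for every integer $t\ge2Q$ there are a set $Z_t$ of *flagged* entries and an auction $B_t$ on sets of at most $t$ entries, neither depending on $\xi$, with these properties.

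(a) $B_t$ is DSIC and IR for all tags, and its payments are nonnegative.

(b) A random entry is flagged with probability at most $Q/t$, and $B_t(X)=B_t(X\cap Z_t)$.

(c) On $t$ independent random entries, $B_t$ earns at least $(1-6\varepsilon)\mathrm{OPT}(t)$.

*Proof.* Choose $L\ge1$ with $2m\,2^me^{-\varepsilon L/2^m}\le\varepsilon$. Put $\mu=2^mL$ and $\gamma=\varepsilon/m$. Choose $\eta>0$ with $6\mu(\mu+2)\sqrt\eta\le\varepsilon^2\gamma$. Partition $[0,2]^{2^m}$ into $J$ cells of diameter at most $\eta$ in the maximum norm. Set $Q=\mu+2mJ/\eta+L$.

The case $\mathrm{OPT}(t)=0$ is trivial, so scale values to make $\mathrm{OPT}(t)=1$. Take a DSIC and IR auction $M$ for $t$ buyers with revenue at least $1-\varepsilon$. Let $p_i(w)$ and $u_i(w)$ be its expected payment and truthful utility at profile $w$.

We may assume $p_i\ge0$, as in [18]. Indeed, if $\inf_vp_i(v,w_{-i})=-a<0$, then by DSIC every valuation has utility at least $a$, and we can raise all these payments by $a$. Randomly permuting the buyers makes $M$ symmetric. We call its $t$ positions *slots*.

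**Prices.** Let
$$\tau(S)=\sup\{x:\Pr[v(S)\ge x]\ge L/t\}.$$
Then $\Pr[v(S)>\tau(S)]\le L/t\le\Pr[v(S)\ge\tau(S)]$. Posting the price $\tau(S)$ for $S$ earns at least $(1-e^{-L})\tau(S)$, so $\tau(S)\le2$.

Put $\sigma(v)=\max_S\,(v(S)-\tau(S))\ge0$, and call $v$ *high* if $\sigma(v)>0$. This has probability at most $\mu/t$. All other valuations lie in $[0,2]^{2^m}$.

Call $v$ *common* if it is not high and the non-high valuations in its cell have total probability at least $2m/(\eta t)$. Otherwise call it *special*. A valuation is special with probability at most $(\mu+2mJ/\eta)/t\le1/2$.

**Fees.** Define
$$c_i=\sup_{v\text{ common}}u_i(v,w_{-i})\in[0,2],$$
and let $k_i$ be the number of high valuations in $w_{-i}$. Both depend only on $w_{-i}$.

By DSIC, $u_i$ is 1-Lipschitz in $w_i$ for the maximum norm. The utility of a common valuation thus exceeds the average over the common valuations of its cell by at most $\eta$. Also, the total utility of slots with common valuations is at most $2m$, because at most $m$ bundles are nonempty. For $w\sim F^t$, symmetry gives
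$$\mathbb E\,c_i\le\eta+\frac{\eta t}{2m}\,\mathbb E\big[u_i(w)\mathbf 1\{w_i\text{ common}\}\big]\le2\eta.$$
Hence $\mathbb E\,c_i^2\le4\eta$. Since $k_i$ is binomial with mean at most $\mu$, the Cauchy–Schwarz inequality yields
$$\mathbb E[c_i(1+k_i)]\le2\sqrt\eta\,(\mu+2).\tag{4}$$

**The auction.** A buyer's *proxy* is her reported valuation if she is main, and her dummy if she is spare. A spare buyer is a *taker* if her report has $v(T)>\tau(T)$, or has $v(T)=\tau(T)$ and $\zeta$ is below a cutoff. Choose the cutoff for each $T$ so that, given $T$, a random spare buyer is a taker with probability exactly $L/t$.

An entry is flagged if its proxy is special or it is a taker. This has probability at most $Q/t$.

Put the special proxies in distinct slots. Fill the other slots with independent draws from $F$ conditioned on being common, and call the resulting profile $w$. A main buyer whose special report is in slot $i$ *accepts* if
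$$\Delta_i(w):=(1-\varepsilon)\big(u_i(w)-c_i\big)+\frac{\varepsilon\,\sigma(w_i)}{1+k_i}\ge0.$$
Then do one of the following.

- With probability $1-\varepsilon$, run $M(w)$. An accepting buyer in slot $i$ gets its bundle and pays $p_i(w)+c_i$. Each nonempty bundle $S$ of any other slot is sold for $\tau(S)$ to the taker with $T=S$ and least $\zeta$, if there is one.
- With probability $\varepsilon$, pick a uniformly random slot with a high valuation, if there is one. If it belongs to an accepting buyer, sell her a bundle $S$ attaining $\sigma(w_i)$ at price $\tau(S)$.

Only flagged entries matter, which proves (b).

**Incentives.** A spare buyer decides only whether to seek $T$ at price $\tau(T)$, so truthfulness is optimal for her.

Consider a main buyer with true valuation $v$. Every special report faces the same distribution of $w_{-i}$. Given $w_{-i}$, any report yields at most $\max\{0,\Delta_i(v,w_{-i})\}$, since $M$ is DSIC. If $v$ is special, truthfulness attains this bound. If $v$ is common, then $u_i(v,w_{-i})\le c_i$ and $\sigma(v)=0$. The bound is then 0, which truthfulness again attains. This proves (a).

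**Revenue.** With $t$ random entries, identify slots with buyers. Resampling the common proxies leaves $w\sim F^t$, independent of the labels. Condition on the first branch and compare its revenue with $\sum_ip_i(w)$. Accepting buyers pay at least $p_i(w)$. The other slots are of three kinds.

1. *Slots with $\sigma(w_i)\le\gamma$.* Let $S_i$ be the slot's bundle. By IR, $p_i(w)\le\mathbb E[\tau(S_i)+\gamma\mathbf 1\{S_i\ne\emptyset\}\mid w]$. The nonempty bundles are distinct, and all are sold if every nonempty bundle has a taker. That fails with probability at most $2^me^{-\varepsilon L/2^m}$. The expected loss is at most $m\gamma+2m\,2^me^{-\varepsilon L/2^m}\le2\varepsilon$.

2. *Slots with $\sigma(w_i)>\gamma$ and a spare buyer.* By independence of the labels, the expected loss is at most $\varepsilon\,\mathbb E\sum_ip_i(w)\le\varepsilon$.

3. *Slots with $\sigma(w_i)>\gamma$ and a main buyer who does not accept.* Here $\varepsilon\sigma(w_i)<c_i(1+k_i)$, so
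$$p_i(w)\le\sigma(w_i)+2\le\frac{3\sigma(w_i)}\gamma\le\frac{3c_i(1+k_i)}{\varepsilon\gamma}.$$
The event that $w_i$ is high is independent of $w_{-i}$ and has probability at most $\mu/t$. By (4), the expected loss over all slots is at most $6\mu(\mu+2)\sqrt\eta/(\varepsilon\gamma)\le\varepsilon$.

The revenue is at least $(1-\varepsilon)(1-5\varepsilon)\ge1-6\varepsilon$, which proves (c). ∎

Values may be unbounded, so we also need to know that a buyer's payment is not concentrated on rare entries of the others.

**Lemma 7.** Fix any set of at most $t-1$ entries. In $B_t$, an additional random entry pays at most $4Q\,\mathrm{OPT}(t)/t$ in expectation.

*Proof.* With the other entries fixed, $B_t$ is a DSIC and IR mechanism for one buyer, in which an unflagged buyer gets nothing. Offer it in turn to $\lceil t/(2Q)\rceil\le t$ buyers, stopping after the first flagged one. Each is reached with probability at least $1/2$. This feasible DSIC and IR auction earns at least $t/(4Q)$ times the payment in question, and at most $\mathrm{OPT}(t)$. ∎

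### 6.2 An Unknown Number of Buyers

We estimate $n$ from the smallest tags, as in distinct-element counting [19]. The estimate is then itself a function of a shortlist.

**Theorem 3.** There are $r$ and $\kappa$, depending only on $m$ and $\varepsilon$, such that for every prior with $\mathrm{OPT}(1)<\infty$, one shortlist auction of size $\kappa$ earns at least $(1-10\varepsilon)\mathrm{OPT}(n)$ from $n$ i.i.d. buyers, for all $n\ge r$.

*Proof.* Put $\delta=\varepsilon/(16Q^2)$ and $\lambda=\lceil16Q^2/(\delta\varepsilon)\rceil$. The $r$-th smallest $\xi_{(r)}$ of $n$ uniform numbers has mean $r/(n+1)$, and variance at most $1/r$ times its squared mean. By Chebyshev's inequality, we can fix $r\ge\max\{\lambda,2Q,1/\delta\}$ so that, for all $n\ge r$,
$$\frac n{1+\delta}\le\frac r{\xi_{(r)}}\le(1+\delta)n\tag{5}$$
with probability at least $1-\varepsilon$.

The *levels* are the integers $\lceil(1+\delta)^k\rceil$, $k\ge0$, that are at least $r$. An entry's *score* is the supremum of the levels $t$ for which it lies in $Z_t$, or 0 if there are none. For a level $t$, a geometric sum gives
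$$\Pr[\text{score}\ge t]\le\sum_{\text{levels }t'\ge t}\frac Q{t'}\le\frac{4Q}{\delta t}.$$

**The auction $A$.** With fewer than $r$ entries, sell nothing. Otherwise let $t$ be the least level that is at least $(1+\delta)r/\xi_{(r)}$. If more than $\lambda$ entries have score at least $t$, sell nothing. Otherwise run $B_t$ on the entries with score at least $t$.

Let $K(X)$ consist of the $r$ entries with least $\xi$ and the $\lambda+1$ entries with highest score, with ties broken by $\xi$. Then (K1)–(K3) hold with $\kappa=r+\lambda+1$.

No report affects $t$. If at least $\lambda$ other buyers have score at least $t$, a buyer gets nothing whatever she reports. Otherwise she faces $B_t$ whatever she reports, by Lemma 6(b). So $A$ is DSIC and IR.

**Revenue.** Condition on values of $\xi$ satisfying (5). They are independent of everything that the scores and $B_t$ use. We have $n\le t\le(1+\delta)^3n+1\le(1+\delta)^4n$, so $t-n\le4\delta t$.

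Add $t-n$ imaginary random entries and run $B_t$ on all $t$ entries. By symmetry and Lemma 6(c), the real buyers pay at least $(1-4\delta)(1-6\varepsilon)\mathrm{OPT}(t)$ in expectation.

A real buyer $i$ has the same expected payment in $A$ unless an imaginary entry is flagged, or at least $\lambda$ other real buyers have score at least $t$. This event does not involve $i$'s entry. By the union bound and Markov's inequality, its probability is at most
$$4\delta Q+\frac{4Q}{\delta\lambda}\le\frac\varepsilon{2Q}.$$
By Lemma 7, these events cost at most $2\varepsilon\,\mathrm{OPT}(t)$ in total. The conditional revenue of $A$ is thus at least $(1-9\varepsilon)\mathrm{OPT}(t)\ge(1-9\varepsilon)\mathrm{OPT}(n)$. Finally, (5) holds with probability at least $1-\varepsilon$. ∎

### 6.3 Comparison with the Maximum Possible Revenue

**Theorem 4 (Main Theorem).** For every $m$ and $\varepsilon>0$ there is $\nu(m,\varepsilon)$ with the following property. For every prior $F$ over valuations on $m$ items with $\mathrm{OPT}(1)<\infty$, there is a randomized DSIC and IR diffusion auction with nonnegative payments whose expected revenue is at least
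$$(1-\varepsilon)\,\mathrm{OPT}(n)$$
on every network of $n\ge\nu(m,\varepsilon)$ buyers with valuations i.i.d. from $F$. The auction does not depend on $n$ or on the network.

*Proof.* Assume $\varepsilon<1$. Apply Theorem 3 with accuracy $\varepsilon/20$ to obtain $A$, $r$ and $\kappa$. Run `APX-S` on $A$ with $\nu=\max\{r,(2C\kappa^3/\varepsilon)^{11}\}$. Proposition 1 gives the incentive properties. By Theorem 2, the revenue is at least $(1-\varepsilon/2)^2\,\mathrm{OPT}(n)$. ∎

## 7 Conclusions and Discussion

For a fixed set of items and many i.i.d. buyers, a seller who relies on invitations can earn almost as much as one who reaches everybody. The only knowledge of the network that she needs is a lower bound on its size. For exchangeable valuations, Corollary 1 likewise shows that the conflict between efficiency and budget balance [5] can be confined to an event of small probability.

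The construction has several limitations.

- The threshold in Theorem 4 is doubly exponential in $m$, and the mechanism enumerates subsets of neighbours.
- On networks smaller than $\nu$ it remains truthful, but may sell nothing.
- As in CWM, inviting never hurts a buyer but need not earn her a reward.
- It is not designed to resist false identities.

For one item and regular values, Theorem 1 and Corollary 2 place the best worst-case loss between $\Omega(\nu^{-1/2})$ and $O(\nu^{-1/11})$. For uniform values and $\nu=\rho$, the loss $1/\rho$ of [1] remains smaller than ours. The exact exponent is open, as is whether $\nu(m,\varepsilon)$ can be polynomial in $m$.
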